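\documentclass{article}
\usepackage{times,fullpage,natbib,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\tr}{\mathrm{tr}}

\title{Deep Networks with Normalized Features\\ Provably Develop One Hessian Outlier per Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
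The Hessian of a trained $K$-class classifier typically has $K$ outlying eigenvalues, a second group of about $K^2$ smaller ones, and a bulk near zero. Moreover, the gradients concentrate on the top $K$ eigenvectors. Parts of this picture have been derived for shallow models on mixture data, for linear networks, and for models whose features are free variables. We prove all of it for deep ReLU networks trained end-to-end on any class-balanced dataset with non-parallel inputs. The networks have a normalization layer before the classifier, and they follow gradient flow on the label-smoothed cross-entropy with weight decay. We first show that the three-level spectrum follows from \emph{(i)} neural collapse and \emph{(ii)} a backbone with large weights and outputs of matching size. We then show that wide networks with Gaussian initialization reach both conditions, provided that the weight decays and the stabilizing constant of the normalization are small. The second condition is reached far outside the lazy regime. We obtain the limiting eigenvalues in closed form, and we show that the neural tangent kernel approaches a block matrix determined by the labels alone.
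\end{abstract}

\section{Introduction}

\citet{sagun} observed that the Hessian of a trained network consists of a bulk near zero and a few outliers, about as many as there are classes. \citet{gurari} found that the gradient lies mostly in the span of the corresponding eigenvectors. \citet{papyan19,papyan20} identified a third level between the two, a `mini-bulk' of order $K^2$ eigenvalues. Relatedly, the neural tangent kernel (NTK) of a trained classifier is close to a block matrix, with blocks given by the classes \citep{seleznova}. These observations are common across architectures and datasets. To our knowledge, however, there is no proof that training a deep nonlinear network on general data produces them. The difficulty is that the Hessian involves the Jacobian of every layer. Lazy training keeps this Jacobian close to its initial value, which knows nothing about the labels, and outside the lazy regime little is known about it.

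Our starting point is the proof of neural collapse by \citet{jacot24}. They use laziness only until the regularized loss is small, via a shifted Polyak-\L{}ojasiewicz (PL) inequality. Monotonicity then keeps the loss small, however far the weights travel. The geometry comes from balancedness, an identity between consecutive linear layers which holds regardless of the nonlinear ones. We apply this strategy to the Hessian spectrum, for networks whose last two linear layers are separated by a normalization. Our contributions are the following.
\begin{itemize}[leftmargin=6mm]
\item We give sufficient conditions for the \emph{full} Hessian to have $K$ outliers, a mini-bulk of $K^2-3K+1$ eigenvalues and a negligible bulk. Under the same conditions, all mini-batch gradients align with the outlier eigenspace and the NTK is block-structured (Theorem \ref{thm:suff}).
\item We prove that gradient flow from Gaussian initialization reaches these conditions, at any fixed depth and with no distributional assumption on the data (Theorem \ref{thm:main}). The balancedness identity survives the normalization with an extra term, and together with interpolation it determines the outliers and the mini-bulk.
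\item We show that neural collapse alone is not enough: at the end of the lazy regime the features have collapsed, but the NTK still has order $NK$ non-negligible eigenvalues, where $N$ is the sample size. These disappear in a later phase, which we control by a shifted \L{}ojasiewicz inequality that needs no lower bound on the NTK (Proposition \ref{prop:bulk}).
\end{itemize}

\section{Related Work}

\paragraph{Hessian spectra.} \citet{papyan20} traces the three levels to class and cross-class means, and analyzes multinomial logistic regression. \citet{benarous} prove that SGD aligns with emerging outlier eigenspaces, for one- and two-layer classifiers of Gaussian mixtures. \citet{garrod} derive low-rank Hessians and gradients from neural collapse in deep unconstrained features models, where the backbone and its contribution to the Hessian are absent. Recently, \citet{deng} proved a depth-induced spectral gap for deep linear networks with balanced initialization, and \citet{singh} related the spectrum of balanced linear networks to the data. For deep nonlinear networks, \citet{jacot20} describe the Hessian in the NTK limit, where the kernel does not move. A block-structured NTK is an assumption in \citet{seleznova}, who deduce neural collapse from it; here it is a conclusion. \citet{jacot24} consider only the largest eigenvalue, as a condition for stability.

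\paragraph{Neural collapse and implicit bias.} The optimality of the collapsed configuration of \citet{phd} for free features is well understood, also with normalization and label smoothing \citep{zhu,yaras,zhou}. The convex duality step in Proposition \ref{prop:land} is in the spirit of these works, and collapse is only an intermediate step for us. Rescaling symmetries are known to change the Hessian without changing the function \citep{dinh}. Our task is to determine the scale and the direction that training actually selects. The potential that we use for this is modeled on the normalized margin of \citet{lyuli}. Their argument does not apply directly, since our network is not homogeneous and part of its loss is unaffected by rescaling.

\section{Collapse and a Large Backbone Imply the Three-Level Spectrum}

\paragraph{Notation and problem setup.} We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, and $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$. The data are $x_1,\dots,x_N\in\RR^d$, and $c(i)\in[K]$ is the class of $x_i$. Throughout, $K\ge3$ and each class has $N/K$ samples.

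The backbone has $L\ge2$ matrices $V_1\in\RR^{m\times d}$, $V_2,\dots,V_{L-1}\in\RR^{m\times m}$, $V_L\in\RR^{n\times m}$, collected in a vector $w$. The classifier is $W\in\RR^{K\times n}$, and $\theta=(W,w)$. With $\sigma$ the ReLU, the network computes
\begin{equation}\label{eq:net}
\phi_i=\sigma(V_{L-1}\cdots\sigma(V_1x_i)),\quad h_i=V_L\phi_i,\quad \rho_i=\sqrt{\epsilon+\norm{h_i}^2},\quad z_i=\frac{h_i}{\rho_i},\quad f_i=Wz_i .
\end{equation}
Up to constant factors, $h_i\mapsto z_i$ is RMS normalization \citep{rms} with stabilizing constant $\epsilon>0$ and no trainable gain. The matrices $\Phi,H,Z,F$ have columns $\phi_i,h_i,z_i,f_i$.

Fix a smoothing level $\delta\in(0,1)$ and let $y_c=(1-\delta)e_c+\delta\mathbf 1/K$. Up to an additive constant, the label-smoothed cross-entropy is
\[
\cL(F)=\frac1N\sum_{i=1}^N\KL\big(y_{c(i)}\,\|\,\sm(f_i)\big).
\]
We set $C_0(\theta)=\cL(F)$ and $C_\lambda(\theta)=C_0(\theta)+\frac\lambda2\norm W^2$, with $\lambda>0$. The Hessian is $\nabla^2_\theta C_0$, and the NTK $\Theta$ has $K\times K$ blocks $\Theta_{ij}=D_\theta f_i(D_\theta f_j)^\top$. These derivatives are taken with the ReLU gates frozen, as in automatic differentiation. At a zero pre-activation, any gate value in $[0,1]$ is allowed.

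Let $E=\mathbf 1^\perp\subset\RR^K$, let $P$ be the projection on $E$, and let $u_c=\sqrt{K/(K-1)}\,Pe_c$ be the unit vertices of the regular simplex. Define $\tau>0$ by $\sm(\tau u_c)=y_c$. Let $s\in(0,\tau)$ minimize the strictly convex function
\begin{equation}\label{eq:s}
s\mapsto \KL\big(y_1\,\|\,\sm(su_1)\big)+\tfrac\lambda2(K-1)s^2 ,
\end{equation}
and let $p=\sm(su_1)_1>1/K$. The three nonzero eigenvalues will be
\begin{equation}\label{eq:nu}
\nu_3=\frac{1-p}{(K-1)^2},\qquad \nu_2=\Big(1+(Kp-1)\frac{K-2}{K-1}\Big)\nu_3,\qquad \nu_1=Kp\,\nu_3 .
\end{equation}
The letters $c,C$ also denote positive constants that may change from line to line.

\begin{theorem}\label{thm:suff}
Let $\eta_1,\eta_2\in(0,1]$ and $r\ge1$. Suppose that the network has
\begin{itemize}[leftmargin=6mm]
\item approximate collapse, i.e., $\norm{z_i-Ou_{c(i)}}\le\eta_1$ and $\norm{f_i-su_{c(i)}}\le\eta_1$ for all $i$ and some linear isometry $O:E\to\RR^n$,
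\item a bounded classifier, i.e., $\norm W\le r$,
\item a large backbone with outputs of matching size, i.e., $\norm w\ge1/\eta_2$ and $\norm{h_i}\ge\norm w^L/r$ for all $i$.
\end{itemize}
Then the following hold with $\eta=C(\eta_1+\eta_2)$, where $C$ does not depend on $\theta,\epsilon,\eta_1,\eta_2$.
\begin{enumerate}[leftmargin=8mm,label=(\alph*)]
\item The ordered eigenvalues of $\nabla^2C_0$ are within $\eta$ of
\[
\underbrace{\nu_1,\ \nu_2,\dots,\nu_2}_{K},\quad\underbrace{\nu_3,\dots,\nu_3}_{K^2-3K+1},\quad0,\dots,0 .
\]
\item The gradient $g$ of the average loss over any nonempty set of samples is within $\eta\norm g$ of the span of the top $K$ eigenvectors of $\nabla^2C_0$.
\item The block $\Theta_{ij}$ is within $\eta$ of $I_K$ if $c(i)=c(j)$, and of $-I_K/(K-1)$ otherwise.
\end{enumerate}
\end{theorem}

As $\lambda\to0$, we have $p\to1-\delta+\delta/K$. Thus, for light smoothing, $\nu_1:\nu_2:\nu_3\approx K:(K-1):1$, and the outliers exceed the mini-bulk by a factor of about $K$. None of these values depends on the inputs or on the depth. All complete proofs are in Appendix \ref{app:proofs}.

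\paragraph{Proof sketch.} The Jacobian of $h_i$ has size at most of order $\norm w^{L-1}$, and the normalization divides it by $\rho_i\ge\norm w^L/r$. Hence, all blocks of the Hessian involving the backbone are $O(\eta_2)$. At exact collapse, the remaining block acts on $(K-1)\times(K-1)$ matrices as a multiple of the identity plus a perturbation of rank $K$. The range of the perturbation is spanned by the matrices $u_cu_c^\top$, and these are also the directions of the per-sample gradients.

\section{Gradient Flow Leads to $K$ Outliers}

We train all layers, with weight decay $\lambda>0$ on the classifier and $\mu\ge0$ on the backbone. A trajectory is a locally absolutely continuous curve such that, for almost every $t\ge0$,
\begin{equation}\label{eq:flow}
\dot\theta=-\xi-\mu\,(0,w),\qquad \xi\in\partial C_\lambda(\theta),
\end{equation}
where $\partial$ is the Clarke subdifferential. Our results hold for every trajectory.

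\begin{assumption}[Data]\label{ass:data}
The inputs are nonzero and pairwise non-parallel.
\end{assumption}

Any distinct inputs satisfy this after a constant coordinate is appended. The labels need not be related to the inputs.

\begin{assumption}[Initialization]\label{ass:init}
$W(0)=0$, and the entries of $w_0=w(0)$ are independent standard Gaussians.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:init} hold. There are $n_0,\lambda_0>0$, depending only on the data, $L$ and $\delta$, with the following property. Fix $n\ge n_0$ and $\lambda\in(0,\lambda_0]$, and let the width $m$ be large enough. Then, with probability at least $1-3e^{-n/32}$, for every sufficiently small $\epsilon>0$ there are $\mu_0,C,T>0$ such that, for all $\mu\in[0,\mu_0]$ and all $t\ge T$, conclusions (a), (b) and (c) of Theorem \ref{thm:suff} hold at $\theta(t)$ with
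\begin{equation}\label{eq:rate}
\eta=C\Big(\frac1t+\mu\Big)^{\frac1{2L+2}} .
\end{equation}
\end{theorem}

The error does not involve a limit in the width or in the depth. For $\mu=0$, the spectrum of one fixed finite network converges exactly to the list in (a). For small $\mu>0$, it stays close to that list at all large times.

\paragraph{Proof sketch.} Training has three phases. In the \emph{first phase}, the classifier fits the data while the features barely move. As in \citet{jacot24}, a shifted PL inequality brings $C_\lambda$ down to $\lambda B^2$, with $B$ independent of $\lambda$. Monotonicity then gives approximate interpolation at all later times.

In the \emph{second phase}, the features collapse. Let $\cW$ be the space of $K\times n$ matrices with columns in $E$; the classifier never leaves it. On $\mathcal D=\{(W,Z):W\in\cW,\ \norm{z_i}\le1\ \forall i\}$, define
\[
U(W,Z)=\cL(WZ)+\tfrac\lambda2\norm W^2,\qquad U_*=\min_{\mathcal D}U,\qquad \cE=U-U_*,\qquad \cK=\{(W,Z)\in\mathcal D:U\le2\lambda B^2\},
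\]
so that $C_\lambda=U(W,Z)$. Define also
\begin{equation}\label{eq:defs}
g_i=\nabla_{f_i}\cL,\qquad\alpha_i=-\ip{g_i}{f_i},\qquad b_i=(I-z_iz_i^\top)W^\top g_i=W^\top g_i+\alpha_iz_i ,
\end{equation}
and $\cG^2=\norm{\nabla_WU}^2+\sum_i\norm{b_i}^2$. The gradient of $C_\lambda$ with respect to $h_i$ is $b_i/\rho_i$. Therefore, whatever the nonlinear layers are, the two linear layers around the normalization satisfy
\begin{equation}\label{eq:bal}
W^\top\nabla_WC_\lambda-(\nabla_{V_L}C_\lambda)V_L^\top=W^\top\nabla_WU-\sum_ib_iz_i^\top=\lambda W^\top W-\sum_i\alpha_iz_iz_i^\top .
\end{equation}
Without normalization the last sum is absent, and this is the identity behind the usual balancedness. Combined with interpolation, it excludes every suboptimal critical point, including saddles.

\begin{prop}\label{prop:land}
Let $B\ge\tau\sqrt K$. There is $\lambda_1>0$, depending only on $B,K,N,\delta$, such that the following holds for $\lambda\le\lambda_1$ and $n\ge K$. On $\cK$, $\cG=0$ implies $\cE=0$. Moreover, there are $\alpha,C>0$ such that every point of $\cK$ has approximate collapse with $\eta_1=C\sqrt\cE$, and satisfies
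\begin{equation}\label{eq:radial}
\alpha\sum_i(1-\norm{z_i}^2)\le2\cE .
\end{equation}
\end{prop}

We use this to bound the length of the trajectory until $\cE\le\epsilon$. The bound is independent of $m$, so a wide backbone is still lazy at that time. It is also independent of $\epsilon$, which is essential for the next phase.

\begin{prop}\label{prop:lazy}
Let Assumptions \ref{ass:data} and \ref{ass:init} hold. There are $B\ge\tau\sqrt K$, $n_0$ and $\lambda_0\in(0,\lambda_1]$, depending only on the data, $L$ and $\delta$, such that for all $n\ge n_0$ and $\lambda\le\lambda_0$ there are $R,c_0>0$ with the following property. For $m$ large enough, with probability at least $1-3e^{-n/32}$, for every $\epsilon\in(0,1]$ there are $\mu_0,T_0>0$ such that every trajectory with $\mu\le\mu_0$ has a time $t_2\le T_0$ at which
\[
\cE\le\epsilon,\qquad\norm{w-w_0}\le R .
\]
At that time, $\Theta$ has at least $N(K-2)$ eigenvalues that are at least $c_0$.
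\end{prop}

The kernel in Theorem \ref{thm:suff}(c) has rank $K(K-1)$. So, for large $N$, the last claim shows that collapse can be arbitrarily accurate while the NTK is far from its limit. The \emph{third phase}, treated next, removes the extra eigenvalues.

\section{Vanishing of the Bulk}

Since $1-\norm{z_i}^2=\epsilon/\rho_i^2$, inequality \eqref{eq:radial} says that the loss can approach its infimum only if all $\norm{h_i}$ diverge. This does not by itself make the Jacobian of $z_i$ small. The weights could grow while the outputs grow much more slowly, as a result of cancellations. The next result excludes this, and it uses neither the width nor the randomness of the initialization.

\begin{prop}\label{prop:bulk}
Fix the architecture, $r\ge1$, and $B,\lambda$ as in Proposition \ref{prop:land}. For every sufficiently small $\epsilon>0$ there are $\mu_0,C>0$ such that the following holds for $\mu\in[0,\mu_0]$. If $W\in\cW$, $\cE\le\epsilon$ and $\norm w\le r$ at some time $t_2$, then for all $t>t_2$,
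\[
\cE\le C\Delta^{2L},\qquad\frac1{\norm w}\le C\Delta,\qquad\min_i\norm{h_i}\ge\frac{\norm w^L}C,\qquad\text{where }\Delta=\Big(\frac1{t-t_2}+\mu\Big)^{\frac1{2L+2}}.
\]
\end{prop}

\paragraph{Proof sketch.} We show that $\Gamma=\cE\norm w^{2L}/\epsilon$ stays bounded. The excess loss is the sum of an angular part $\cA$, which is invariant under rescaling of $w$, and a radial part, which is approximately homogeneous of degree $-2L$. If $\cA$ were absent, Euler's identity would give $\norm w\norm\xi\ge(2L-o(1))\cE$, and $\Gamma$ would be almost non-increasing. To handle $\cA$ we cannot use the PL inequality, because the NTK may degenerate. However, while $\Gamma$ is bounded, $w/\norm w$ stays in a compact set that does not depend on $\epsilon$ and on which $\cA$ is subanalytic. This gives the shifted inequality $\norm w\norm\xi\ge c\cA^q-C\cE$ with $q<1$. Hence, either $\cA$ is negligible compared with $\cE$, or the gradient is even larger than needed. When the weight decay on the backbone becomes comparable to $\cE$, monotonicity of the regularized loss preserves the bounds from then on.

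\paragraph{Scope.} We use label smoothing to keep the classifier at full rank. Any $\delta\in(0,1)$ is allowed, but $\delta=0$ is not covered, and neither are discrete step sizes or unbalanced classes. The thresholds on $\epsilon$ and $\mu$ come from compactness and \L{}ojasiewicz arguments and are not explicit; in particular, we do not cover $\mu=\lambda$. The result is asymptotic, with the slow rate \eqref{eq:rate} and with limiting outlier eigenvectors supported on the classifier. We do not claim that the same mechanism explains outliers seen early in training.

\appendix
\section{Deferred Proofs}\label{app:proofs}

On $E^N$, the loss $\cL$ is analytic and coercive, and its Hessian is positive definite. It vanishes only at $F_\tau=(\tau u_{c(i)})_i$. Hence, $\cL$ is $\kappa$-strongly convex on the compact convex set $\{\cL\le2\cL(0)\}\subset E^N$, for some $\kappa=\kappa(K,N,\delta)>0$. On this set,
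\begin{equation}\label{eq:sc}
\tfrac\kappa2\norm{F-F_\tau}^2\le\cL(F),\qquad\norm{\nabla\cL(F)}^2\ge2\kappa\cL(F).
\end{equation}
Since $g_i\in E$, the equation $\dot W=-\sum_ig_iz_i^\top-\lambda W$ preserves $\cW$.

\subsection{Proof of Theorem \ref{thm:suff}}

\textbf{Backbone.} With frozen gates, $h_i$ is multilinear in $V_1,\dots,V_L$. Thus $\norm{D_wh_i}\le C\norm w^{L-1}$ and $\norm{D^2_wh_i}\le C\norm w^{L-2}$. The map $h_i\mapsto z_i$ has derivative $(I-z_iz_i^\top)/\rho_i$, and its second derivative has norm at most $C/\rho_i^2$. As $\rho_i\ge\norm w^L/r$,
\begin{equation}\label{eq:jac}
\norm{D_wz_i}\le C\eta_2,\qquad\norm{D_w^2z_i}\le C\eta_2^2 .
\end{equation}
Now (c) follows from $\Theta_{ij}=\ip{z_i}{z_j}I_K+WD_wz_i(D_wz_j)^\top W^\top$, because $\ip{u_c}{u_{c'}}=-1/(K-1)$ for $c\ne c'$.

\textbf{Spectrum.} Since $C_0=\cL(WZ)$ with $W$ and $Z$ bounded, \eqref{eq:jac} shows that the blocks of $\nabla^2C_0$ involving $w$ have norm at most $C\eta_2$. The remaining block is the quadratic form
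\[
X\mapsto\frac1N\sum_i(Xz_i)^\top S(f_i)Xz_i,\qquad S(f)=\mathrm{diag}(\sm(f))-\sm(f)\sm(f)^\top,
\]
on $\RR^{K\times n}$. Let $\bar p=(1-p)/(K-1)$. The matrix $S(su_c)$ annihilates $\mathbf 1$, has eigenvalue $Kp\bar p$ on $u_c$, and has eigenvalue $\bar p$ on $E\cap u_c^\perp$. That is, $S(su_c)=\bar pP+\bar p(Kp-1)u_cu_c^\top$. Put $Y=PXO$, an operator on $E$. Using $\sum_cu_cu_c^\top=\frac K{K-1}P$, we find that $\nabla^2C_0$ is within $C(\eta_1+\eta_2)$ of the quadratic form
\begin{equation}\label{eq:Q}
\frac{\bar p}{K-1}\norm Y^2+\frac{\bar p(Kp-1)}K\sum_c\ip Y{u_cu_c^\top}^2 .
\end{equation}
The map $X\mapsto Y$ is a partial isometry onto a space of dimension $(K-1)^2$. The Gram matrix of the $u_cu_c^\top$ has diagonal entries $1$ and off-diagonal entries $(K-1)^{-2}$. Its eigenvalues are $K/(K-1)$, once, and $K(K-2)/(K-1)^2$, with multiplicity $K-1$. In particular, these $K$ matrices are linearly independent. So \eqref{eq:Q} has exactly the eigenvalues listed in (a), and Weyl's inequality proves (a).

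\textbf{Gradients.} By symmetry and since $s<\tau$, we have $\sm(su_c)-y_c=-\beta_0u_c$ with $\beta_0>0$. Let $\pi_c$ be the class frequencies in the given set of samples. By \eqref{eq:jac}, $g$ is within $C(\eta_1+\eta_2)$ of the vector with classifier component $-\beta_0\sum_c\pi_cu_c(Ou_c)^\top$ and backbone component $0$. This vector lies in the top $K$ eigenspace of \eqref{eq:Q}. Its norm is at least $\beta_0/\sqrt{K-1}$, because $\sum_c\pi_cu_cu_c^\top$ has trace one. Since $\nu_2>\nu_3$, the Davis-Kahan theorem gives (b) when $\eta_1+\eta_2$ is small. Otherwise (b) is trivial after enlarging $C$. \qed

\subsection{Proof of Proposition \ref{prop:land}}

For an isometry $O$ and $s'\ge0$, the point $W=s'O^\top$, $z_i=Ou_{c(i)}$ lies in $\mathcal D$, and the value of $U$ there is \eqref{eq:s} evaluated at $s'$. Taking $s'=\tau$ gives $U_*\le\lambda B^2$. So the compact set $\cK$ contains the minimizers of $U$, and the first-order conditions give $\cG=0$ at each of them.

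\textbf{Interpolation.} On $\cK$ we have $\norm W\le2B$. For small $\lambda$, \eqref{eq:sc} gives $\norm{F-F_\tau}=O(\sqrt\lambda)$ and hence $\alpha_i=O(\sqrt\lambda)$, with constants independent of $n$. Since $F_\tau F_\tau^\top=\frac{\tau^2N}{K-1}P$ and $s_1(Z)\le\sqrt N$, the operator $M=WW^\top$ on $E$ satisfies, for small $\lambda$,
\begin{equation}\label{eq:M}
\omega^2I\preceq M\preceq4B^2I,\qquad\omega=\frac\tau{2\sqrt{K-1}} .
\end{equation}
If $\Pi$ is the projection on the row space of $W$, then $\norm{\Pi z_i}^2=f_i^\top M^{-1}f_i$.

\textbf{Balancedness.} Consider a point of $\cK$ with $\cG=0$. Then $W^\top g_i=-\alpha_iz_i$, and \eqref{eq:bal} gives $\lambda W^\top W=\sum_i\alpha_iz_iz_i^\top$. Multiplying by $W$ and $W^\top$,
\begin{equation}\label{eq:kkt}
Mg_i=-\alpha_if_i,\qquad\lambda M^2=\sum_i\alpha_if_if_i^\top .
\end{equation}
If $\alpha_i\ne0$, then $z_i$ is in the row space of $W$. It is also a unit vector, because $\ip{b_i}{z_i}=-\alpha_i(1-\norm{z_i}^2)$. Hence $f_i^\top M^{-1}f_i=1$ in this case.

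Let $i,j$ be in the same class, with $\alpha_i,\alpha_j\neq0$. Strong convexity, applied to $F$ and to $F$ with columns $i,j$ exchanged, gives
\[
\kappa\omega^2\norm{z_i-z_j}^2\le\kappa\norm{f_i-f_j}^2\le\ip{g_i-g_j}{f_i-f_j}=-\tfrac12(\alpha_i+\alpha_j)\norm{z_i-z_j}^2 .
\]
For small $\lambda$ this forces $z_i=z_j$, so $f_i=f_j$ and $\alpha_i=\alpha_j$. Let $\bar f_c$ be this common logit vector in class $c$. If all $\alpha_i$ in the class vanish, let $\bar f_c$ be any logit vector of the class. With $a_c=\lambda^{-1}\sum_{c(i)=c}\alpha_i$, we have
\begin{equation}\label{eq:design}
M^2=\sum_ca_c\bar f_c\bar f_c^\top,\qquad\bar f_c^\top M^{-1}\bar f_c\le1,\quad\text{with equality if }a_c\ne0 .
\end{equation}

\textbf{Positivity.} We claim that all $a_c$ are positive once $\lambda$ is small, uniformly in $n$. Otherwise, there is a sequence of such points with $\lambda\to0$ and, say, $a_1\le0$. We have $\bar f_c\to\tau u_c$, and the $u_cu_c^\top$ are linearly independent. So the $a_c$ are bounded, by \eqref{eq:M} and \eqref{eq:design}. Passing to a subsequential limit, we obtain numbers $a_c$ with $a_1\le0$ such that $X=\tau^2\sum_ca_cu_cu_c^\top$ is positive definite on $E$. Moreover, $\chi_c:=\tau^2u_c^\top X^{-1/2}u_c\le1$, with equality if $a_c\ne0$.

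Some coefficient, say $a_2$, is positive. Let $X'\ne X$ be obtained by exchanging $a_1$ and $a_2$; it is the conjugate of $X$ by the transposition of the first two coordinates. Strict concavity of $X\mapsto\tr X^{1/2}$ gives
\[
0>\ip{X^{-1/2}-X'^{-1/2}}{X-X'}=2(a_1-a_2)(\chi_1-\chi_2).
\]
Thus $\chi_1>\chi_2=1$, a contradiction. Consequently all $\alpha_i$ are nonnegative, and each class contains a positive one.

\textbf{Optimality.} Put $v_i=M^{-1}f_i$. By \eqref{eq:kkt}, $g_i=-\alpha_iv_i$ and $\lambda I=\sum_i\alpha_iv_iv_i^\top$. Also $\alpha_i\ip{v_i}{f_i}=\alpha_i$. For any other point of $\cK$, whose quantities we mark by primes,
\begin{align*}
\cL(F')-\cL(F)&\ge\tfrac\kappa2\norm{F'-F}^2+\sum_i\alpha_i\big(1-\ip{v_i}{f_i'}\big),\\
\tfrac\lambda2\tr(M'-M)&=\tfrac12\sum_i\alpha_i\big(v_i^\top M'v_i-1\big).
\end{align*}
Adding these and completing the square,
\begin{equation}\label{eq:gap}
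U'-U\ge\frac\kappa2\norm{F'-F}^2+\frac12\sum_i\alpha_i\norm{M'^{-1/2}(f_i'-M'v_i)}^2+\frac12\sum_i\alpha_i\big(1-\norm{\Pi'z_i'}^2\big).
\end{equation}
All terms are nonnegative, so $U=U_*$. This proves the first claim.

By \eqref{eq:gap}, any other minimizer has $F'=F$ and $M'M^{-1}\bar f_c=\bar f_c$ for all $c$. The $\bar f_c$ span $E$, so $M'=M$. Now $U$ is invariant under permutations of the samples within a class, and under simultaneous permutations of the classes and the output coordinates. The unique pair $(M,F)$ inherits these symmetries. It follows that $f_i=s'u_{c(i)}$ and $M=s'^2I$ for some $s'$, which is positive since $F$ is close to $F_\tau$. It also follows that all $\alpha_i$ equal some $\alpha>0$. By the first paragraph of the proof, $s'=s$.

Finally, take a general point of $\cK$ as the primed point in \eqref{eq:gap}, and drop the primes. The last term gives \eqref{eq:radial} and $\norm{z_i-\Pi z_i}^2\le2\cE/\alpha$. The first term gives $\norm{f_i-su_{c(i)}}\le C\sqrt\cE$. The second, together with \eqref{eq:M}, then gives $\norm{M-s^2I}\le C\sqrt\cE$. With the isometry $O=W^\top M^{-1/2}$, we have $\Pi z_i=OM^{-1/2}f_i$. Hence $\norm{z_i-Ou_{c(i)}}\le C\sqrt\cE$. \qed

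\subsection{Angular and radial parts of the loss}

When all $z_i$ are nonzero, let $\hat Z$ have columns $\hat z_i=z_i/\norm{z_i}$. Define
\[
\cA=U(W,\hat Z)-U_*\ge0,\qquad D=\sum_i\alpha_i(1-\norm{z_i}^2)=-\sum_i\ip{b_i}{z_i}.
\]

\begin{lemma}\label{lem:split}
In the setting of Proposition \ref{prop:land}, there are $c,C,e_0>0$ and $q\in(0,1)$, depending only on $B,K,N,\delta,\lambda,n$, such that on $\cK$:
\begin{enumerate}[leftmargin=8mm,label=(\alph*)]
\item if $\cE\le e_0$, then $\norm{Z-\hat Z}\le C\cE$, $\cA\le C\cE$ and $|D-2(\cE-\cA)|\le C\cE^2$;
\item at every point, $\cG\ge c\,\cE^q$ or $D\ge\cE/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:radial}, for small $\cE$ we have $\hat z_i-z_i=\frac12(1-\norm{z_i}^2)z_i+O(\cE^2)$, which is $O(\cE)$. Since $\ip{\nabla_{z_i}U}{z_i}=-\alpha_i$, Taylor's formula gives $\cA=\cE-D/2+O(\cE^2)$. This proves (a).

For (b), suppose that $\cE\le e_0$ and $D<\cE/2$. Then $\cA\ge\cE/2$, after decreasing $e_0$. The function $\cA$ is analytic near the compact set $\{W\in\cW,\ \norm W\le2B,\ \norm{z_i}=1\ \forall i\}$, and on this set the norm of its gradient is $\cG$. Fact \ref{fact:loj} gives $\cG(W,\hat Z)\ge c\cA^q$. As $\cG$ is Lipschitz on bounded sets, $\cG(W,Z)\ge c(\cE/2)^q-C\cE\ge c'\cE^q$, after decreasing $e_0$ again. On the compact set $\cK\cap\{\cE\ge e_0\}$, $\cG$ has a positive lower bound by Proposition \ref{prop:land}.
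\end{proof}

\subsection{Proof of Proposition \ref{prop:lazy}}

Let $\gamma$ be as in Lemma \ref{lem:init}, and set
\[
\zeta=\frac{\gamma^2}6,\qquad B=\max\Big(\tau\sqrt K,\ 1+\frac{12}\zeta\sqrt{\frac{\cL(0)}\kappa}\Big),\qquad n_0=\max\Big(16N,\frac{4B^2}{\gamma^4}\Big),
\]
and $\lambda_0=\min\big(\lambda_1,\ \zeta^2\kappa/4,\ \cL(0)/(2B^2)\big)$. We work on the event of Lemma \ref{lem:init}, with a radius $R>B$ that is chosen below independently of $m,\epsilon,\mu$. Let $\len(t)=\int_0^t\norm{\dot\theta}$. While $\len\le R$,
\begin{equation}\label{eq:rho}
\rho_i\le1+\norm{h_i}\le2\Lambda(\sqrt n+\len)/\gamma .
\end{equation}
By Lemma \ref{lem:sub}, at almost every time at which $\norm\xi>2\mu\norm w$, we have
\begin{equation}\label{eq:length}
\frac d{dt}C_\lambda\le-\frac12\norm\xi^2,\qquad\frac d{dt}\len\le\frac32\norm\xi\le-\frac3{\norm\xi}\,\frac d{dt}C_\lambda .
\end{equation}
In both phases below, $\norm\xi$ has a positive lower bound independent of $\mu$, and $\norm w\le\norm{w_0}+R$. We take $\mu_0$ so small that \eqref{eq:length} applies and that $\mu_0(\norm{w_0}+R)^2\le2\lambda B^2$. By \eqref{eq:length}, the duration of both phases is then bounded uniformly over $\mu\le\mu_0$ and over trajectories.

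\textbf{First phase.} Since $C_\lambda+\frac\mu2\norm w^2$ is non-increasing, $C_0\le2\cL(0)$ at all times, so \eqref{eq:sc} applies. Consider the initial interval on which $\len\le B$ and $C_\lambda\ge\lambda B^2$. Here $\len\le\gamma^2\sqrt n/2$. Thus $s_N(H)\ge\gamma\Lambda\sqrt n/2$ and $\rho_i\le3\Lambda\sqrt n/\gamma$, which give $s_N(Z)\ge\zeta$. Moreover $\norm W\le B$, so $C_0\ge C_\lambda/2$ and $\lambda\norm W\le\sqrt{\lambda C_\lambda}$. We obtain the shifted PL inequality
\[
\norm\xi\ge\norm{\nabla_WC_\lambda}\ge\zeta\sqrt{2\kappa C_0}-\lambda\norm W\ge\tfrac12\zeta\sqrt{\kappa C_\lambda}.
\]
Integrating \eqref{eq:length} gives $\len\le\frac{12}\zeta\sqrt{\cL(0)/\kappa}\le B-1$. So the interval ends at a time $t_1$ with $C_\lambda=\lambda B^2$. By monotonicity of $C_\lambda+\frac\mu2\norm w^2$, we have $(W,Z)\in\cK$ for all $t\ge t_1$.

\textbf{Second phase.} Consider the interval, possibly empty, that starts at $t_1$ and on which $\len\le R$ and $\cE>\epsilon$. By Lemma \ref{lem:sub} and $s_N(\Phi)\ge\gamma\Lambda$,
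\[
\norm\xi^2\ge\norm{\nabla_WU}^2+\gamma^2\Lambda^2\sum_i\norm{b_i}^2/\rho_i^2 .
\]
We apply Lemma \ref{lem:split}(b). If $\cG\ge c\,\cE^q$, then \eqref{eq:rho} gives $\norm\xi\ge c\,\cE^q/(\sqrt n+\len)$. If $D\ge\cE/2$, then some $i$ has $\alpha_i(1-\norm{z_i}^2)\ge\cE/(2N)$. For this $i$, we have $\norm{b_i}\ge\cE/(2N)$. Also $\epsilon/\rho_i^2=1-\norm{z_i}^2\ge c\,\cE$, because $\alpha_i$ is bounded on $\cK$. As $\Lambda\ge1$, it follows that $\norm\xi\ge c\,\cE^{3/2}/\sqrt\epsilon$. In both cases,
\[
\frac1{\norm\xi}\le C(\sqrt n+\len)\big(\cE^{-q}+\sqrt\epsilon\,\cE^{-3/2}\big),
\]
with $C$ independent of $m,\epsilon,\mu,R$. Integrating \eqref{eq:length} over $\cE\in[\epsilon,\lambda B^2]$ gives
\[
\log\frac{\sqrt n+\len}{\sqrt n+B}\le3C\Big(\frac{(\lambda B^2)^{1-q}}{1-q}+2\Big).
\]
We choose $R$ larger than the resulting bound on $\len$. Then the interval ends at a time $t_2$ with $\cE\le\epsilon$ and $\len<R$.

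\textbf{The NTK at $t_2$.} Let $v=(v_i)_i$ with $v_i\in E\cap f_i^\perp$. Such vectors form a space of dimension at least $N(K-2)$. We have $W^\top v_i\perp z_i$. Keeping only the contribution of $V_L$, and using \eqref{eq:M} and \eqref{eq:rho},
\[
v^\top\Theta v\ge\Big\lVert\sum_i\rho_i^{-1}W^\top v_i\phi_i^\top\Big\rVert^2\ge\frac{\gamma^4\omega^2}{4(\sqrt n+R)^2}\norm v^2 .
\]
The min-max principle concludes the proof. \qed

\subsection{Proof of Proposition \ref{prop:bulk}}

Until the step on rates, constants may depend on the data, the architecture, $\delta,\lambda,B,r$, but not on $\epsilon$ or $\mu$. Note that $\cE>0$ at every $\theta$ with $W\in\cW$, by \eqref{eq:radial}. Let $\Gamma=\cE\norm w^{2L}/\epsilon$, so that $\Gamma(t_2)\le r^{2L}$.

\textbf{Consequences of a small loss.} Suppose that $\cE\le2\epsilon$, with $\epsilon$ small. Since $U_*\le\lambda B^2$, we have $(W,Z)\in\cK$. By \eqref{eq:radial}, $\epsilon/\rho_i^2\le2\cE/\alpha\le1/2$. Therefore,
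\begin{equation}\label{eq:margin}
\norm{h_i}^2\ge\frac{\rho_i^2}2\ge\frac{\alpha\epsilon}{4\cE}=\frac{\alpha\norm w^{2L}}{4\Gamma}.
\end{equation}
Comparing with $\norm{h_i}\le C\norm w^L$, we obtain
\begin{equation}\label{eq:lower}
\Gamma\ge c,\qquad\norm w\ge c .
\end{equation}

\textbf{Shifted \L{}ojasiewicz inequality.} Let $\mathcal R=\{\theta:W\in\cW,\ \cE\le2\epsilon,\ \Gamma\le3r^{2L}\}$. We claim that there is $\beta\in(0,1]$ such that, for small $\epsilon$,
\begin{equation}\label{eq:key}
\norm w\norm\xi\ge2L\cE(1-C\cE^\beta)\qquad\text{for all }\theta\in\mathcal R,\ \xi\in\partial C_\lambda(\theta).
\end{equation}
Since $\hat z_i=h_i/\norm{h_i}$, we may regard $\cA$ as a function of $(W,w)$. This function does not depend on $\epsilon$, and it is invariant under positive rescaling of $w$. It is locally Lipschitz and subanalytic where all $h_i\ne0$, being an analytic function of $W$ and of the semialgebraic map $H(w)$. By \eqref{eq:margin}, for $\theta\in\mathcal R$ the point $(W,w/\norm w)$ belongs to the compact set
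\[
\Big\{(W,w):W\in\cW,\ \norm W\le2B,\ \norm w=1,\ \min_i\norm{h_i}^2\ge\frac\alpha{12r^{2L}}\Big\},
\]
which does not depend on $\epsilon$ either. Also $\cA\le C\epsilon$ by Lemma \ref{lem:split}(a). Hence, Fact \ref{fact:loj} and rescaling give $q\in(0,1)$ such that, for small $\epsilon$,
\begin{equation}\label{eq:lojA}
\norm{\hat\xi_W}+\norm w\norm{\hat\xi_w}\ge c\cA^q\qquad\text{for all }\hat\xi=(\hat\xi_W,\hat\xi_w)\in\partial\cA(W,w).
\end{equation}
By Lemma \ref{lem:sub}, $\xi=(\nabla_WU(W,Z),J^\top(b_i/\rho_i)_i)$ for some $J\in\partial H(w)$. Let $\hat b_i$ be the value of $b_i$ at $(W,\hat Z)$. By Fact \ref{fact:clarke}, the same $J$ gives an element
\[
\hat\xi=\big(\nabla_WU(W,\hat Z),\ J^\top(\hat b_i/\norm{h_i})_i\big)\in\partial\cA(W,w).
\]
We have $\norm{Z-\hat Z}\le C\cE$ and $1/\rho_i=\norm{z_i}/\norm{h_i}$. Thus $\norm{\xi_W-\hat\xi_W}\le C\cE$, and
\[
\norm w\norm{\xi_w-\hat\xi_w}\le\frac{C\cE\norm w^L}{\min_i\norm{h_i}}\le C\cE .
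\]
Together with \eqref{eq:lojA} and $\norm w\ge c$, this gives $\norm w\norm\xi\ge c\cA^q-C\cE$.

Choose $\beta\in(0,1]$ with $q(1+\beta)<1$. If $\cA\ge\cE^{1+\beta}$, the last bound is at least $2L\cE$ for small $\epsilon$. If $\cA<\cE^{1+\beta}$, then Lemmas \ref{lem:sub} and \ref{lem:split}(a) give $\norm w\norm\xi\ge LD\ge2L\cE(1-C\cE^\beta)$. This proves \eqref{eq:key}.

\textbf{The potential stays bounded.} Let $t_3\in[t_2,\infty]$ be the first time at which $\mu\norm w^2\ge\cE/3$. By \eqref{eq:lower}, $\cE(t_2)\ge c\epsilon/r^{2L}$, so we can choose $\mu_0$ such that $t_3>t_2$. Consider times in $[t_2,t_3)$ up to which $\theta$ has stayed in $\mathcal R$. For small $\epsilon$, \eqref{eq:key} and Lemma \ref{lem:split}(a) give
\[
\norm w\norm\xi\ge L\cE,\qquad D\le2\cE+C\cE^2\le3\cE,\qquad\mu\le\frac{\cE}{3\norm w^2}\le\frac{\norm\xi^2}{3L^2\cE}.
\]
By Lemma \ref{lem:sub} and $L\ge2$,
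\begin{equation}\label{eq:decay}
\dot\cE=-\norm\xi^2+\mu LD\le-\tfrac12\norm\xi^2,\qquad\frac d{dt}\log\norm w=\frac{LD}{\norm w^2}-\mu .
\end{equation}
Using \eqref{eq:key} and $|LD|\le\norm w\norm\xi$, we deduce
\begin{align*}
\frac d{dt}\log\Gamma&=\frac{\norm\xi^2}\cE\Big(\frac{2L\cE}{\norm w\norm\xi}\cdot\frac{LD}{\norm w\norm\xi}-1\Big)+\mu L\Big(\frac D\cE-2\Big)\\
&\le C\cE^{\beta-1}\norm\xi^2\le-2C\cE^{\beta-1}\dot\cE .
\end{align*}
Hence $\cE\le\epsilon$ and $\Gamma\le r^{2L}\exp(2C\epsilon^\beta/\beta)\le2r^{2L}$, for small $\epsilon$. By continuity, the trajectory cannot leave $\mathcal R$ before $t_3$, and both bounds hold up to $t_3$.

\textbf{Rates.} Now fix $\epsilon$, and allow constants to depend on it. Before $t_3$ we have $\norm w^2\le C\cE^{-1/L}$. So \eqref{eq:decay} gives $\dot\cE\le-c\,\cE^{2+1/L}$, and therefore $\cE\le C(t-t_2)^{-L/(L+1)}$.

Suppose that $t_3<\infty$. At that time $\cE=3\mu\norm w^2$, so $\cE^{L+1}=(3\mu)^L\epsilon\Gamma\le C\mu^L$. Since $\cE+\frac\mu2\norm w^2$ is non-increasing, for all $t\ge t_3$,
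\[
\cE(t)\le\tfrac76\cE(t_3)\le\min\big(2\epsilon,\ C\mu^{L/(L+1)}\big),\qquad\norm{w(t)}^2\le7\norm{w(t_3)}^2 .
\]
In all cases, $\cE\le\min(2\epsilon,C\Delta^{2L})$ and $\Gamma\le C$ for every $t>t_2$. The bound on $\norm{h_i}$ now follows from \eqref{eq:margin}. The bound on $1/\norm w$ follows from $\norm w^{-2L}=\cE/(\epsilon\Gamma)$ and \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take $B,n_0,\lambda_0$ from Proposition \ref{prop:lazy}. Given $n$ and $\lambda$, take $R$ and a large $m$ from the same proposition, and work on its event. The radius $r=\norm{w_0}+R$ does not depend on $\epsilon$. So we may take any $\epsilon\le1$ that is small enough for Proposition \ref{prop:bulk}, and then $\mu_0$ small enough for both propositions. The conclusions of Proposition \ref{prop:bulk} hold after some $t_2\le T_0$, and $1/(t-t_2)\le2/t$ for $t\ge2T_0$.

By Proposition \ref{prop:land}, the hypotheses of Theorem \ref{thm:suff} hold with $\eta_1=C\Delta^L$, $\eta_2=C\Delta$, and a constant in place of $r$. For $T$ large and $\mu_0$ small, $\Delta$, $\eta_1$ and $\eta_2$ are at most $1$. This gives \eqref{eq:rate}. \qed

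\section{Technical Results}

We use three known facts from nonsmooth analysis.

\begin{fact}[\citealp{clarke}, Theorem 2.6.6]\label{fact:clarke}
If $G$ is locally Lipschitz and the real function $\psi$ is $C^1$ near $G(x)$, then $\partial(\psi\circ G)(x)=\{J^\top\nabla\psi(G(x)):J\in\partial G(x)\}$. Here $\partial G(x)$ is the convex hull of the limits at $x$ of Jacobians of $G$.
\end{fact}

\begin{fact}[\citealp{davis}, Theorem 5.8]\label{fact:chain}
Let $\psi$ be locally Lipschitz and definable in an o-minimal structure, and let $x(t)$ be absolutely continuous. For almost every $t$, we have $\frac d{dt}\psi(x(t))=\ip\xi{\dot x(t)}$ for all $\xi\in\partial\psi(x(t))$.
\end{fact}

\begin{fact}[\L{}ojasiewicz inequality for Clarke subgradients; \citealp{bdls}]\label{fact:loj}
Let $\psi$ be locally Lipschitz and subanalytic on a neighborhood of a compact set $\mathcal C$. There are $c,e_0>0$ and $q\in(0,1)$ such that $\norm\xi\ge c|\psi(x)|^q$ whenever $x\in\mathcal C$, $|\psi(x)|\le e_0$ and $\xi\in\partial\psi(x)$.
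\end{fact}

\begin{lemma}\label{lem:sub}
Every $\xi=(\xi_W,\xi_w)\in\partial C_\lambda(\theta)$ has the form $(\nabla_WU,J^\top(b_i/\rho_i)_i)$, with $J\in\partial H(w)$ and $\norm J\le C\norm w^{L-1}$. Its $V_L$ block is $\sum_i\rho_i^{-1}b_i\phi_i^\top$, and $\ip{\xi_w}w=-LD$. Along \eqref{eq:flow}, $\frac d{dt}C_\lambda=-\norm\xi^2-\mu\ip{\xi_w}w$ almost everywhere, and $C_\lambda+\frac\mu2\norm w^2$ is non-increasing.
\end{lemma}

\begin{proof}
The form of $\xi$ is given by Fact \ref{fact:clarke}. The map $H$ is locally Lipschitz, positively homogeneous of degree $L$, and equal to $V_L\Phi$. So, at a point of differentiability, its Jacobian $J$ satisfies $\norm J\le C\norm w^{L-1}$ and $Jw=LH$, and it acts on the $V_L$ block by $X\mapsto X\Phi$. These properties pass to limits and convex combinations. In particular, $\ip{\xi_w}w=L\sum_i\ip{b_i}{z_i}=-LD$.

The function $C_\lambda$ is definable in the o-minimal structure $\RR_{\exp}$, so Fact \ref{fact:chain} gives its derivative along the flow. It also shows that the derivative of $C_\lambda+\frac\mu2\norm w^2$ is $-\norm{\dot\theta}^2$.
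\end{proof}

\begin{lemma}\label{lem:init}
Let Assumptions \ref{ass:data} and \ref{ass:init} hold, and put $\Lambda=m^{(L-1)/2}$. There is $\gamma\in(0,1]$, depending only on the inputs and $L$, with the following property. For all $n\ge16N$ and $R>0$, and for $m$ large enough, with probability at least $1-3e^{-n/32}$,
\[
\gamma\Lambda\sqrt n\le s_N(H(w_0))\le s_1(H(w_0))\le\Lambda\sqrt n/\gamma ,
\]
and, whenever $\norm{w-w_0}\le R$,
\[
s_N(\Phi(w))\ge\gamma\Lambda,\qquad\norm{H(w)-H(w_0)}\le\Lambda\norm{w-w_0}/\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_0$ be the Gram matrix of the inputs, and let $\Sigma_l=\mathbb E[\sigma(v)\sigma(v)^\top]$ for $v\sim\mathcal N(0,\Sigma_{l-1})$. Applying the law of large numbers layer by layer, $\Phi(w_0)^\top\Phi(w_0)/\Lambda^2\to\Sigma_{L-1}$ in probability as $m\to\infty$. For nonzero, pairwise non-parallel $x_i$, the functions $u\mapsto\sigma(\ip u{x_i})$ are linearly independent, because their kinks lie on distinct hyperplanes. So $\Sigma_1\succ0$. A positive definite matrix is the Gram matrix of pairwise non-parallel vectors, so $\Sigma_{L-1}\succ0$ by induction.

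For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix are within $\sqrt{a'}+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}. Given $\Phi(w_0)$, the matrix $H(w_0)$ is distributed as $G(\Phi^\top\Phi)^{1/2}$, with $G$ an $n\times N$ standard Gaussian matrix. With probability at least $1-2e^{-n/32}$, the singular values of $G$ lie in $[\sqrt n/2,3\sqrt n/2]$. This gives the first claim.

With probability tending to one, all layers have operator norm at most $3\sqrt m$ at initialization. For $m\ge R^2$, their operator norms are then at most $4\sqrt m$ throughout the ball of radius $R$. Changing one layer at a time, and writing $X$ for the matrix of inputs, we get
\begin{align*}
\norm{H(w)-H(w_0)}&\le L(4\sqrt m)^{L-1}\norm X\norm{w-w_0},\\
\norm{\Phi(w)-\Phi(w_0)}&\le L(4\sqrt m)^{L-2}\norm XR=o(\Lambda).
\end{align*}
The remaining claims follow for a suitable $\gamma$. For $m$ large, the failure probabilities that tend to zero add up to at most $e^{-n/32}$.
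\end{proof}

\end{document}
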